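# Secure Best Arm Identification Without Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner who has $T$ pulls to find the best of $K$ arms in a $d$-dimensional linear bandit. A copycat watches the pulls and compiles a list that must contain the best arm. Cohen and Günlü state that coded arms force a list of size $d/2$ at an error exponent of $\Omega(T/\log^2 d)$, and that without coding, a list of size $d$ limits the exponent to $O(T/d)$.

We show that neither the coding nor the loss is needed. For every arm set, an uncoded algorithm attains the minimax-optimal exponent $\Omega(T/\log d)$ and forces the list to contain *every* arm that can be best, even if the copycat knows the hardness of the instance. For linearly independent arms, a fixed-point argument secures *any* algorithm while keeping a universal fraction of its exponent at *every* instance. For general arms, the best such fraction is $\Theta(1/d)$. Finally, for independent arms, we find the order of the cost of security for every list size and all symmetric side information. It is governed by how hard it is to identify the *second-best* arm.

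## I. Introduction

In fixed-budget best arm identification, a learner samples $T$ times and then names the arm with the highest mean. Efficient algorithms concentrate their pulls on promising arms, so the pulls alone tell an observer a great deal. A seller who tests product variants in public, for example, shows her competitors which variants she favors. Cohen and Günlü [1] formalized this problem and proposed hiding the favorites inside *coded arms*, which are sums of the original arms.

The seller has another option. In some markets, one variant is clearly ahead of many similar ones, and a short uniform survey settles the matter. She can then spend her remaining budget staging an arbitrary contest. A competitor who sees a contest cannot tell whether it is real. We show that such markets exist for every arm set and every possible winner, and that recognizing them costs almost nothing.

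### A. Main Contributions

Write the error exponent as $T/(GH)$, where $H$ is the hardness parameter of [1], [2], and call $G$ the *overhead*. Without security, the minimax overhead is of order $\log d$ [2], [3]. The main theorem of [1] states an overhead of $O(\log^2 d)$, using coded arms, with an equivocation (the logarithm of the list size) of $\log d-1$. We use original arms only and prove the following.

- **Security at the optimal exponent (Theorem 2).** Overhead $32\lceil\log d\rceil+72$ suffices for the largest possible equivocation. This equivocation is at least $\log d$, and it equals $\log K$ when all arms are vertices of their convex hull.
- **Securing any algorithm (Theorem 3).** Any overhead $G$ can be replaced by a secure overhead $G+72$. For independent arms, one can keep $1/97$ of any algorithm's exponent at all instances simultaneously. For general arms, this stronger goal can cost a factor $\Theta(d)$.
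- **A tight lower bound (Theorem 1).** For independent arms and a copycat with symmetric side information, the optimal overhead for list size $L$ is $\Theta(\log d+L/\kappa)$. Here $\kappa$ measures how hard the runner-up can be to identify.

As in [1], security means that the copycat cannot form a short, reliable list. It does not mean small mutual information: a copycat who has a prior and tolerates a constant average miss probability may still guess well. Our results therefore also show that the case for coding must rest on a stronger criterion or on a better-informed copycat.

### B. Related Work

The closest earlier idea is the opportunistic bisection of Tsitsiklis, Xu and Xu [4], for noiseless search on a line. There, a learner who makes a lucky guess goes on to stage a fake search, so worst-case privacy has only an additive cost. Bayesian and noisy versions appear in [5], [6]. Our decoy runs follow this principle. The new task is to find, for each arm, instances on which the learner may stop investigating without harming her exponent elsewhere.

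Change-of-measure bounds such as Lemma 1 are standard in the fixed-budget setting [3], [7], [8]. No single algorithm matches the best static allocation at every instance [8], [9], which motivates securing an arbitrary algorithm. The proof of Theorem 1 borrows the allocation by inverse rank from [10], and a confirm-or-retry step in the style of [11].

Differentially private identification [12], [13] protects individual rewards. Covert [14] and deceptive [15] identification hide the fact that exploration is taking place. Pulling sums of arms is a stronger action model, studied with Hadamard designs in [16], and our lower bounds do not cover it.

## II. Problem Statement

Logarithms are of base 2, and $\ln$ is the natural logarithm.

### A. Best Arm Identification for Stochastic Linear Bandits

The arms $a(1),\dots,a(K)$ are distinct and span $\mathbb R^d$, where $K\ge d\ge2$. At time $t$, the learner (Leah) pulls an arm $a_t$ and receives $a_t^T\theta+\eta_t$, with i.i.d. standard Gaussian noise. After $T$ pulls she outputs an arm $\hat i$.

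Let $0=\Delta_1(\theta)\le\dots\le\Delta_K(\theta)$ be the sorted gaps from the largest mean. We call $\theta$ an *instance* if it has a unique best arm $i^*(\theta)$. Its hardness is
$$H(\theta)=\max_{2\le r\le d}\ r/\Delta_r(\theta)^2 .$$
A *candidate* is an arm that is best in some instance. The set $\mathcal C$ of candidates is the vertex set of the convex hull of the arms, so $|\mathcal C|\ge d$. When $K=d$, we call the arms *independent* and identify $\theta$ with its vector of means.

An algorithm is a possibly randomized strategy for each $T$. Unused pulls are spent on arm 1. The algorithm's exponent per pull is
$$\rho(\theta)=\liminf_{T\to\infty}-\tfrac1T\ln P_\theta\big(\hat i\ne i^*(\theta)\big).$$
We consider only algorithms with $\rho>0$ at every instance. An algorithm has *overhead* $G$ if $\rho\ge1/(GH)$ at every instance.

### B. Main Estimation Results

A *design* $w$ is a distribution on the arms. Write $\|z\|_w^2=\sum_iw_i(a(i)^Tz)^2$. If the support of $w$ spans $\mathbb R^d$, a *$(w,n)$-round* pulls each arm $i$ exactly $\lceil nw_i\rceil$ times, in a fixed order, and returns the least squares estimate $\hat\theta$. Since $n\|\hat\theta-\theta\|_w^2$ is at most a $\chi^2_d$ variable, for fixed $c>0$,
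$$P_\theta\big(\|\hat\theta-\theta\|_w^2\ge c\big)\le e^{-cn/2+o(n)}.\tag{1}$$

By the Kiefer–Wolfowitz theorem [17], there is a design $\pi$, supported on at most $d(d+1)/2$ arms, such that
$$|a(i)^Tz|\le\sqrt d\,\|z\|_\pi\quad\text{for all } i \text{ and } z.\tag{2}$$
Let $\operatorname{osc}(z)=\max_{i,l}(a(i)-a(l))^Tz$. After a $(\pi,n)$-round, each estimated difference of means has variance at most $4d/n$. Hence
$$P_\theta\big(\operatorname{osc}(\hat\theta-\theta)\ge u\big)\le K^2e^{-nu^2/(8d)}.\tag{3}$$

Denote by $w_T$ the random design given by an algorithm's pull frequencies.

**Lemma 1.** *Fix an algorithm.*

*(i) If $x,y\in\mathbb R^d$ and $\|x-y\|_{w_T}^2\le c$ on an event $F$, then $P_x(F)^2\le e^{cT}P_y(F)$.*

*(ii) If the instances $x,\theta$ have different best arms and $c<\rho(\theta)$, then $P_x(\|\theta-x\|_{w_T}^2\le c)$ decays exponentially in $T$.*

*(iii) For every instance $x$, the following set of designs is nonempty:*
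$$W(x)=\{w:\ \|\theta-x\|_w^2\ge\rho(\theta)\text{ for all instances }\theta\text{ with }i^*(\theta)\ne i^*(x)\}.$$

*Proof.* The Gaussian densities of a complete run satisfy $p_x^2=p_y\,p_{2x-y}\exp(T\|x-y\|_{w_T}^2)$. Taking square roots and applying Cauchy–Schwarz on $F$ gives (i).

For (ii), apply (i) to $F=\{\|\theta-x\|_{w_T}^2\le c,\ \hat i=i^*(x)\}$, which is an error event under $\theta$. Then add the error probability under $x$.

Since $\|z\|_w^2$ is linear in $w$, part (ii) shows that every limit point of $\mathbb E_xw_T$ lies in $W(x)$. ∎

### C. Main Result Without Security

OD-LinBAI [2] selects a *chain* of nested sets of surviving arms, of sizes $\lceil d/2\rceil,\lceil d/4\rceil,\dots,1$. With deterministic tie-breaking, its pull sequence is a function of this chain. By [2, Theorem 2], for $T>2d^2$, its error probability is at most
$$\Big(\frac{4K}d+3\log d\Big)\exp\Big(-\frac{T-2d^2}{32\lceil\log d\rceil H}\Big).\tag{4}$$

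## III. Learning Against an Informed Copycat

The copycat (Chloe) knows the arms and the algorithm. She sees the pulls but not the rewards, and outputs a possibly randomized list $\mathcal L$. Definition 1 of [1] leaves implicit the set of instances on which this list must be reliable. We denote that set by $\mathcal S$ and regard it as Chloe's side information. Leah's error guarantee is still required at all instances.

**Definition 1 (Security Constraint).** A list rule is *valid on $\mathcal S$* if $P_\theta(i^*(\theta)\in\mathcal L)\to1$ for every $\theta\in\mathcal S$. An algorithm has *equivocation $E$ on $\mathcal S$* if $P_\theta(\log|\mathcal L|\ge E)\to1$ for every valid rule and every $\theta\in\mathcal S$. The equivocation is *full* if $E=\log|\mathcal C|$.

Chloe can always list $\mathcal C$, so no larger equivocation is possible. In [1], her miss probability must be exponentially small. Our positive results therefore hold against more rules than [1] requires, while the rules in our lower bounds do have exponentially small miss probability. For independent arms, OD-LinBAI has equivocation at most 1, since its two finalists form a valid list.

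### A. Example: A Single Round

A single $(\pi,T-d^2)$-round has full equivocation on the set of all instances, because its pulls do not depend on $\theta$. Let $\mathcal B$ be any other algorithm. By Lemma 1(iii) and (2), $\rho_{\mathcal B}(\theta)\le d\|\theta-x\|_\pi^2$ for every instance $x$ with a different best arm. By (1), the single round therefore has
$$\rho\ge\rho_{\mathcal B}/(2d).\tag{5}$$

### B. Example: Equal Gaps

Lemma 1 of [1] bounds the exponent of uncoded algorithms with equivocation $\log d$ by $O(T\Delta_2^2/d)$. In its proof, Chloe lists the frequently pulled arms.

Consider independent arms whose positive gaps all equal $\Delta$, so that $H=d/\Delta^2$. A uniform round with half the budget already gives the exponent $\Omega(T/H)$. Leah may spend the other half on any arms she likes. The most frequently pulled arms then need not include the best one, so Chloe's rule requires side information that excludes such instances.

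### C. A Tight Lower Bound with Uncoded Arms

We now determine which side information helps Chloe. For $d\ge3$ independent arms, define
$$H^-(\theta)=\max_{3\le r\le d}\frac{r-1}{(\Delta_r-\Delta_2)^2},\qquad \kappa(\theta)=1+\Delta_2^2\,H^-(\theta).$$
Thus $H^-$ is the hardness of the instance after its best arm is deleted. Both quantities are infinite when there is a tie for second place.

**Theorem 1.** *Consider $d\ge3$ independent arms and an integer $1\le L\le d$. Let $\mathcal S$ be any nonempty set of instances that is closed under permuting the arms, and let $\kappa=\sup_{\theta\in\mathcal S}\kappa(\theta)$. Up to universal constant factors, the optimal overhead for equivocation $\log L$ on $\mathcal S$ is*
$$\log d+L/\kappa .$$

The proof is in Appendix A. Its main point is that Leah can confirm a leader that she rarely pulls. If the runners-up are nearly tied, then either the leader is best, or the instance is so hard that little accuracy is required of her.

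**Corollary 1.** *For independent arms, suppose that Chloe knows both $H$ and $\Delta_2$, and let $c=H\Delta_2^2\in[2,d]$. The optimal overhead for equivocation $\log d$ is of order $d$ for each fixed $c<3$, and of order $\log d$ for all $c\ge3$.*

*Proof.* The set $\mathcal S$ contains an instance with $\Delta_r=\Delta_2\max\{1,\sqrt{r/c}\}$ for $r\ge2$. If $c\ge3$, this instance has $\Delta_3=\Delta_2$, so $\kappa=\infty$.

If $c<3$, every instance in $\mathcal S$ has $\Delta_r-\Delta_2\ge\Delta_2\sqrt r\,(c^{-1/2}-3^{-1/2})$ for $r\ge3$. Hence $\kappa\le1+(c^{-1/2}-3^{-1/2})^{-2}$. ∎

The factor $d$ in [1, Lemma 1] is thus unavoidable when Chloe knows in advance that the top arms are well separated.

## IV. A Secure Algorithm with an $\Omega\big(\frac{T}{H\log d}\big)$ Error Exponent

We return to arbitrary arm sets. Call $z\in\mathbb R^d$ *flat* if $\Delta_d(z)<2\Delta_2(z)$. Let $F_j$ be the open cone of flat instances with best arm $j$. In this section, $G=32\lceil\log d\rceil+72$.

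**Theorem 2.** *For every arm set and $T>10d^2$, the following hold.*

*(i) Algorithm 1 has error probability at most $3K^2\exp\big(-\frac{T-10d^2}{GH}\big)$.*

*(ii) It has full equivocation on every $\mathcal S$ that meets $F_j$ for all $j\in\mathcal C$. This includes the set of all instances, every level set of $H$, and every level set of $\Delta_2$.*

*(iii) A variant with the same error bound is secure at every confidence level $\beta$. If a rule has $\liminf_TP_x(i^*(x)\in\mathcal L)\ge\beta$ for all $x$ in one of these level sets, then $\liminf_TP_\theta(j\in\mathcal L)\ge\beta$ for every instance $\theta$ and every candidate $j$.*

> **Algorithm 1: Best Arm Identification with Decoy Eliminations**
>
> 1. Play a $(\pi,72T/G)$-round and obtain $\hat\theta$. Let $T'$ be the remaining budget.
> 2. **If** $\hat\theta$ is not flat, run OD-LinBAI with budget $T'$ and return its output.
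> 3. **Otherwise**, run OD-LinBAI with budget $T'$, but at each elimination keep a uniformly random subset of the prescribed size. Return $i^*(\hat\theta)$.

Part (iii) says that Chloe can do no better than to ignore the pulls and list each candidate with probability $\beta$. At instances with $H\Delta_2^2=2$, part (i) gives the exponent $\Omega(T\Delta_2^2/\log d)$. Hence [1, Lemma 1], read as a bound at each instance, fails against a copycat who knows only one of $H$ and $\Delta_2$.

The proof consists of four lemmas. The first shows that the equal-gap example exists for every candidate, whatever the geometry of the arms.

**Lemma 2.** *For every $j\in\mathcal C$, some instance with best arm $j$ has $\Delta_2=\dots=\Delta_d=1$.*

*Proof.* Let $A$ have rows $(a(j)-a(i))^T$ for $i\ne j$. These rows and $a(j)$ span $\mathbb R^d$, so $A$ has rank at least $d-1$. Since $j$ is a candidate, the polyhedron $\{\theta:A\theta\ge\mathbf 1\}$ is nonempty. Its intersection with the row space of $A$ is also nonempty and contains no line, so it has a vertex. At that vertex, at least $d-1$ constraints are tight. ∎

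The second lemma shows that a flat estimate with the wrong leader requires an error on the scale of $\Delta_d$, even when $\Delta_2$ is much smaller.

**Lemma 3.** *Let $\theta$ be an instance, and suppose that $\operatorname{osc}(z-\theta)<\sqrt{d/(9H(\theta))}$. If $z$ is flat, then $i^*(z)=i^*(\theta)$. If $\Delta_2(\theta)=\Delta_d(\theta)$, then $z$ is flat.*

*Proof.* Put $u=\operatorname{osc}(z-\theta)$. Since $H\ge d/\Delta_d^2$, we have $u<\Delta_d(\theta)/3$. The errors in the $K$ means lie in an interval of length $u$, and so do the changes in their order statistics. Thus $|\Delta_r(z)-\Delta_r(\theta)|\le u$ for all $r$.

Suppose that $z$ is flat with the wrong leader. Under $z$, that leader exceeds arm $i^*(\theta)$ by at most $u$, so $\Delta_2(z)\le u$. Then $\Delta_d(\theta)\le\Delta_d(z)+u<3u$, a contradiction.

If $\Delta_2(\theta)=\Delta_d(\theta)=\Delta$, then $\Delta_d(z)<4\Delta/3<2\Delta_2(z)$. ∎

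**Lemma 4.** *Theorem 2(i) holds, however the chain in step 3 is chosen.*

*Proof.* By Lemma 3 and (3), step 3 returns a wrong arm with probability at most $K^2e^{-T/(GH)}$. For step 2, we have $T'\ge T(1-72/G)-d^2$, which gives
$$\frac{T'-2d^2}{32\lceil\log d\rceil}\ge\frac TG-\frac{3d^2}{32\lceil\log d\rceil}\ge\frac{T-10d^2}G .$$
Now apply (4) and use $K^2+4K/d+3\log d\le3K^2$. ∎

**Lemma 5.** *Theorem 2(ii) and (iii) hold.*

*Proof.* In both branches, the pulls are the same function of the chain. There are $M\le K^{\lceil d/2\rceil}\le K^{d-1}$ chains. Let $q_j(c)$ be the probability that Chloe omits $j$ when she sees the pulls of chain $c$.

Take $x\in\mathcal S\cap F_j$. Since $F_j$ is open, step 3 is reached under $x$ with probability at least $1/2$ for large $T$, and the chain is then uniform. If Chloe's miss probability at $x$ is $\delta$, it follows that
$$q_j(c)\le2M\delta\quad\text{for every chain }c.\tag{6}$$
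Validity gives $\delta\to0$. Hence, under every instance, she lists $j$ with probability tending to 1. Scaling the instance of Lemma 2 shows that every level set meets every $F_j$. This proves (ii).

For (iii), fix distinct unit vectors $x_{j,c}\in F_j$, one for each candidate $j$ and chain $c$. In step 3, follow the chain $c$ of the vector $x_{j,c}$ nearest to $\hat\theta/\|\hat\theta\|$. Each level set contains a positive multiple of $x_{j,c}$. Under that instance, the chain is $c$ with probability tending to 1. Therefore $\limsup_Tq_j(c)\le1-\beta$ for all $j$ and $c$. ∎

The guarantee also holds at finite $T$. Suppose that Chloe misses with probability at most $\delta$ on $\{H=h\}$, and that $T\ge Gh\ln(2K^2)$. By (3) and Lemma 3, inequality (6) applies at the scaled instances of Lemma 2. So, under every instance, she lists all of $\mathcal C$ with probability at least $1-2K^d\delta$.

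## V. Securing an Arbitrary Algorithm

An algorithm may do far better than $1/(GH)$ on some instances, for example by favoring an arm that it expects to win. We now ask whether such advantages can be kept. In this section, $\mathcal S$ is the set of all instances.

**Theorem 3.**

*(i) For every arm set, if some algorithm has overhead $G$, then some algorithm with full equivocation has overhead $G+72$.*

*(ii) For independent arms and every algorithm $\mathcal B$, some algorithm with full equivocation has $\rho\ge\rho_{\mathcal B}/97$ at every instance.*

*(iii) For every even $d\ge4$, there are an arm set and an algorithm $\mathcal B$ with the following property. For $0<\lambda\le1$, any algorithm with $\rho\ge\lambda\rho_{\mathcal B}$ at every instance has equivocation at most $\log|\mathcal C|-\log(\lambda d)+11$.*

By (i), security preserves even the leading constant of the minimax exponent as $d\to\infty$. By (iii), the single-round bound (5) has the optimal order for general arms.

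Parts (i) and (ii) use the following lemma, proved in Appendix B. Part (iii) is proved in Appendix C.

**Lemma 6.** *Fix an algorithm $\mathcal B$, a design $v$ whose support spans $\mathbb R^d$, and $\alpha\in(0,1)$. For each $j\in\mathcal C$, let $U_j$ be a nonempty open set of instances with best arm $j$. Then some algorithm with full equivocation has*
$$\rho(\theta)\ge\min\Big\{(1-\alpha)\rho_{\mathcal B}(\theta),\ \frac\alpha2\inf_{j\ne i^*(\theta),\ z\in U_j}\|\theta-z\|_v^2\Big\}.$$

*Proof of Theorem 3(i).* Take $v=\pi$ and $U_j=F_j$. By (2), $\operatorname{osc}(z-\theta)\le2\sqrt d\,\|z-\theta\|_\pi$. Lemma 3 then shows that the infimum is at least $1/(36H(\theta))$. Choose $\alpha=72/(G+72)$. ∎

*Proof of Theorem 3(ii).* Which instances are easy depends on the first-round design. That design must in turn cover the pulls that $\mathcal B$ makes on those instances. We satisfy both requirements with a fixed point.

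Let $D$ be the set of designs with all entries at least $1/(3d)$. For $v\in D$, define the instance $x^j(v)$ by giving arm $j$ the mean $v_j^{-1/2}$, and every other arm $l$ the mean $-v_l^{-1/2}$. Let $u$ be the uniform design, and let $W$ be as in Lemma 1 for $\mathcal B$. Set
$$\Phi(v)=\big\{(w^1+w^2+u)/3:\ w^1\in W(x^1(v)),\ w^2\in W(x^2(v))\big\}.$$

Each $\Phi(v)$ is a nonempty convex subset of the compact convex set $D$. The graph of $\Phi$ is closed, because $x^k(v)$ is continuous in $v$ and always has best arm $k$. Kakutani's theorem [18] states that such a correspondence has a fixed point $v\in\Phi(v)$. Fix one, together with its $w^1$ and $w^2$, and write $x^j=x^j(v)$.

For all $j,k$, we have $\|x^j-x^k\|_v\le2\sqrt2$. If $\theta_l\ge\theta_j$ for some $l\ne j$, Cauchy–Schwarz gives
$$\|\theta-x^j\|_v\ge\frac{v_j^{-1/2}+v_l^{-1/2}}{(v_j^{-1}+v_l^{-1})^{1/2}}\ge1.$$
Hence $U_j=\{z:\|z-x^j\|_v<1/25\}$ consists of instances with best arm $j$.

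Now let $z\in U_j$ and $i^*(\theta)\ne j$, so that $\|\theta-z\|_v\ge24/25$. Choose $k\in\{1,2\}$ with $k\ne i^*(\theta)$. Then
$$\|z-x^k\|_v\le2\sqrt2+\tfrac1{25}\le3\|\theta-z\|_v .$$
Using $w^k\le3v$ and the triangle inequality, we obtain
$$\rho_{\mathcal B}(\theta)\le\|\theta-x^k\|_{w^k}^2\le3\|\theta-x^k\|_v^2\le48\|\theta-z\|_v^2 .$$
Apply Lemma 6 with $\alpha=96/97$. ∎

## VI. Conclusion

Under the list criterion of [1], Leah can keep every candidate on Chloe's list at the minimax-optimal exponent, without coding. For independent arms, security becomes costly only when Chloe knows in advance that the runner-up is easy to identify. It remains open whether, for every arm set, equivocation $\Omega(\log d)$ is possible while keeping a constant fraction of an arbitrary algorithm's exponent at every instance.

## References

[1] A. Cohen and O. Günlü, "Secure best arm identification in the presence of a copycat," arXiv:2507.18975, 2025.

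[2] J. Yang and V. Y. F. Tan, "Minimax optimal fixed-budget best arm identification in linear bandits," *NeurIPS*, 2022.

[3] A. Carpentier and A. Locatelli, "Tight (lower) bounds for the fixed budget best arm identification bandit problem," *COLT*, 2016.

[4] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," *COLT*, 2018; arXiv:1805.02136.

[5] K. Xu, "Query complexity of Bayesian private learning," *NeurIPS*, 2018.

[6] J. Xu, K. Xu, and D. Yang, "Optimal query complexity for private sequential learning against eavesdropping," arXiv:1909.09836, 2019.

[7] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *NeurIPS*, 2022.

[8] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," *COLT*, 2023.

[9] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

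[10] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," *COLT*, 2010.

[11] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[12] Z. Chen, P. N. Karthik, Y. M. Chee, and V. Y. F. Tan, "Fixed-budget differentially private best arm identification," arXiv:2401.09073, 2024.

[13] K. Chen, J. Bian, Y. Wu, and V. Y. F. Tan, "Asymptotically optimal best arm identification with fixed-budget under differential privacy," arXiv:2610.04600, 2026.

[14] M.-C. Chang and M. R. Bloch, "Covert best arm identification of stochastic bandits," *ISIT*, 2022.

[15] I. A. Vurankaya et al., "Deceptive exploration in multi-armed bandits," arXiv:2510.08794, 2025.

[16] I. Rejwan and Y. Mansour, "Top-k combinatorial bandits with full-bandit feedback," arXiv:1905.12624, 2019.

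[17] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[18] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, 1941.

## Appendix

### A. Proof of Theorem 1

Let $h_d=\sum_{r=1}^d1/r$.

*Lower bound.* Consider an algorithm with overhead $G$. The term $\log d$ follows from the argument of [3], which we include for completeness. Take $x_r=-\sqrt r$ and $w\in W(x)$. Changing the sign of a coordinate $r\ge2$ gives an instance with best arm $r$ and $H\le1$. Thus $4rw_r\ge1/G$, and summing over $r$ gives $G\ge(h_d-1)/4$.

For the second term, we may assume that $\kappa<\infty$. Let $x\in\mathcal S$ have best arm $j$, and write $\Delta=\Delta_2(x)$. Form $\theta$ by lowering $x_j$ by $2\Delta$. The runner-up of $x$ is unique, and it is the best arm of $\theta$.

For $r\ge2$, consider the top $r$ arms of $\theta$. If at least two of them differ from $j$, then $H^-(x)\ge r/(2\Delta_r(\theta)^2)$. Otherwise $r=2$ and $\Delta_2(\theta)=\Delta$. Therefore
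$$H(\theta)\le2\max\{H^-(x),\Delta^{-2}\}\le2\kappa/\Delta^2 .$$
By Lemma 1(ii), under $x$ we have $4\Delta^2w_T(j)>\Delta^2/(4G\kappa)$, except with exponentially small probability. The list $\{i:w_T(i)>1/(16G\kappa)\}$ is thus valid, and it has at most $16G\kappa$ elements. Hence $G\ge L/(16\kappa)$.

*Upper bound.* We first bound how often the leader needs to be pulled.

**Lemma 7.** *Let $x_1>x_2\ge\dots\ge x_d$. Let $w$ be a design with $w_1>0$ and $w_r\ge\beta/r$ for $r\ge2$. Then every instance $\theta$ with $i^*(\theta)\ne1$ satisfies*
$$H(\theta)\,\|\theta-x\|_w^2\ge\min\{\beta/16,\ w_1\kappa(x)/9\}.$$

*Proof.* Scale $x$ and $\theta$ together so that $H(\theta)=1$. Then any set of $n\ge2$ arms contains one whose gap under $\theta$ is at least $\sqrt n$. We may assume that $\|\theta-x\|_w^2<\beta/16$, so that $|\theta_r-x_r|<\sqrt r/4$ for all $r\ge2$.

Let $k=i^*(\theta)$. If $k\ge3$, some $i\in\{2,\dots,k\}$ has $\theta_k-\theta_i\ge\sqrt{k-1}$. But $x_i\ge x_k$ gives $\theta_k-\theta_i<\sqrt k/2$, a contradiction. Hence $k=2$.

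For each $r\ge3$, some $i\in\{2,\dots,r\}$ has $\theta_2-\theta_i\ge\sqrt{r-1}$. Thus
$$x_2-x_r\ge x_2-x_i\ge\sqrt{r-1}-\sqrt r/2\ge\sqrt{r-1}/3,$$
which means that $H^-(x)\le9$.

Finally, $\theta_2-\theta_1\ge\sqrt2$ gives
$$x_1-\theta_1=\Delta_2(x)+(x_2-\theta_2)+(\theta_2-\theta_1)\ge\Delta_2(x)+1 .$$
Therefore $\|\theta-x\|_w^2\ge w_1(1+\Delta_2(x)^2)\ge w_1\kappa(x)/9$. ∎

Set $\kappa_0=\min\{\kappa,L\}/2$ and $\gamma=1/(32(h_d+L/\kappa_0))$. The algorithm has three phases.

1. Play a uniform round with $n=T/3-d$, obtaining an estimate $\hat x$ with leader $j$. Rank the arms by $\hat x$. If $\kappa(\hat x)>\kappa_0$, move $j$ to a uniformly random position in $\{1,\dots,L\}$, keeping the order of the other arms. Call the resulting ranking $\tau$.
2. Let $w$ give the arm in position $r$ of $\tau$ the weight $\frac1{2rh_d}+\frac{\mathbf 1\{r\le L\}}{2L}$. Play a $(w,n)$-round, obtaining $z$. *Accept* if $\|\theta-z\|_w^2\ge\gamma/(4H(\theta))$ for every instance $\theta$ with $i^*(\theta)\ne j$.
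3. On acceptance, spend the remaining pulls on arm 1 and return $j$. Otherwise, run OD-LinBAI on the remaining budget and return its output.

By (1), accepting a wrong leader has exponent at least $\gamma/(24H)$. By (4), the fallback has overhead $96\lceil\log d\rceil$. The total overhead is therefore $O(\log d+L/\kappa)$.

Next, under any instance $x$, acceptance has probability tending to 1. Indeed, with probability tending to 1, phase 1 sorts the means correctly, and it moves the leader only if $\kappa(x)\ge\kappa_0$. The latter holds because $\kappa(\cdot)$ is continuous as a map into $[1,\infty]$. Moving the leader does not lower any other arm's weight, and the leader keeps weight at least $1/(2L)$. An unmoved leader has weight at least $1/(2h_d)$. In either case, Lemma 7 with $\beta=1/(2h_d)$ gives
$$\|\theta-x\|_w^2\ge\gamma/H(\theta)\quad\text{whenever }i^*(\theta)\ne j .$$
All such $\theta$ are bounded away from $x$, and $z\to x$ in probability. So, with probability tending to 1, all of them satisfy $\|\theta-z\|_w\ge\|\theta-x\|_w/2$, and Leah accepts.

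On acceptance, the pulls are determined by $\tau$. Fix a ranking $\tau$ and an arm $j$ among its first $L$ positions. Take $x\in\mathcal S$ with $\kappa(x)>\kappa_0$. Permute it so that $j$ is best and the other means are nonincreasing along $\tau$. Under this instance, all orders of tied arms are equally likely, so Leah produces $\tau$ and accepts with probability at least $1/(L\,d!)-o(1)$.

A valid rule must therefore list $j$ on this pull sequence with probability tending to 1. There are finitely many pairs $(\tau,j)$, so the equivocation is at least $\log L$. ∎

### B. Proof of Lemma 6

Play a $(v,\alpha T)$-round. If $\hat\theta$ lies in no $U_j$, run $\mathcal B$ on the remaining budget.

If $\hat\theta\in U_j$, draw an independent $Z$ from a fixed distribution on $\mathbb Q^d$ that gives every point positive mass. Run $\mathcal B$ on rewards simulated from the parameter $\hat\theta+Z$, pull the arms it requests, and return $j$. The bound on the exponent follows from (1).

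Fix a valid rule and a candidate $j$. For $y\in\mathbb R^d$, let $q_T(y)$ be the probability that the rule omits $j$ when the pulls after the first round come from $\mathcal B$ run on $y$. With $A=\max_i\|a(i)\|$, Lemma 1(i) gives
$$q_T(y)^2\le e^{A^2R^2}q_T(y')\quad\text{whenever }\|y-y'\|\le R/\sqrt T.\tag{7}$$

Given $y$, choose $x\in U_j$ with $y-x\in\mathbb Q^d$. Under $x$, for a large fixed $R$, the event
$$\{\hat\theta\in U_j,\ \ \|\hat\theta-x\|\le R/\sqrt T,\ \ Z=y-x\}$$
has probability bounded away from zero for large $T$. On this event, (7) shows that $j$ is omitted with probability at least $e^{-A^2R^2}q_T(y)^2$. Validity at $x$ thus forces $q_T(y)\to0$. This holds for every $y$.

Under an arbitrary instance $\theta$, the rule omits $j$ with probability at most $q_T(\theta)+\mathbb E_\theta\,q_T(\hat\theta+Z)$. The sequence $\sqrt T(\hat\theta-\theta)$ is bounded in probability. Hence, for each value of $Z$, (7) gives $q_T(\hat\theta+Z)\to0$ in probability. Bounded convergence completes the proof. ∎

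### C. Proof of Theorem 3(iii)

Denote the standard basis by $e_b,f_b$ for $1\le b\le d/2$, and let $\epsilon=1/(2d)$. For each $b$, take a group of arms consisting of:

- a *default* arm $g_b=e_b+f_b$;
- the *guards* $(1-\epsilon/2)e_b\pm v/2$, for every basis vector $v\ne e_b$;
- $d^2$ *inner* arms, which are distinct Euclidean unit vectors $m\in\operatorname{span}(e_b,f_b)$ with $\|m-e_b\|_1\le\epsilon/4$ and $m^Tf_b<0$.

Each inner arm $m$ is the unique best arm at $\theta=m$, so $|\mathcal C|\ge d^3/2$. There are at most $d^2$ other arms. Every arm $a$ satisfies $\|a\|_1\le2$ and $\sum_b(a^Tf_b)^2\le1$.

Algorithm $\mathcal B$ plays a $(\pi,T/2-d^2)$-round. It then pulls the leader and the default arm with the highest estimate $\lfloor T/4\rfloor$ times each, and returns the one with the higher new sample mean. Its exponent is positive at every instance.

For $t>0$, let $\theta^{b,t}=t(e_b+f_b/\sqrt d)$. Its best arm is $g_b$, with $\Delta_2\ge t/(2\sqrt d)$, and every other default arm has gap at least $t$. By (3), selecting the wrong default arm has exponent at least $t^2/(16d)$. Losing the final comparison has exponent at least $\Delta_2^2/16$. Hence
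$$\rho_{\mathcal B}(\theta^{b,t})\ge t^2/(64d).$$

Now consider an algorithm with $\rho\ge\lambda\rho_{\mathcal B}$. We may assume that $\lambda\ge2^{11}/d$, since the claim is otherwise trivial. Define $s_b=\|f_b\|_{w_T}^2$. Chloe can compute these values, and $\sum_bs_b\le1$.

Let $x$ be any instance whose best arm is an inner arm $m$ of group $b$. Put $t=x^Te_b$ and $M=\|x-te_b\|_\infty$. Comparing $m$ with the guards of its group gives
$$(1-\epsilon/2)t+M/2<m^Tx\le t+(\epsilon/4)\max\{|t|,M\}.$$
That is, $M<\epsilon t+(\epsilon/2)\max\{|t|,M\}$. This rules out $M\ge|t|$, and then forces $t>0$ and $M<3\epsilon t/2<t/d$.

By Lemma 1(ii), except with exponentially small probability under $x$,
$$\frac{\lambda t^2}{128d}<\|\theta^{b,t}-x\|_{w_T}^2\le\frac{2t^2s_b}d+\frac{8t^2}{d^2}.$$
Thus $s_b>\lambda/256-4/d\ge\lambda/512$.

Chloe lists all default arms, all guards, and the inner arms of the groups with $s_b>\lambda/512$. This rule is valid on all instances, and
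$$|\mathcal L|\le d^2\Big(1+\frac{512}\lambda\Big)\le\frac{2^{11}}{\lambda d}\,|\mathcal C| .$$
Taking logarithms proves the claim. ∎
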